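# A Short Proof that Transformers Learn Two-Mixture of Linear Classification via Gradient Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Wang, Lee and Liang (2025) showed that a two-headed softmax transformer of infinite width, trained by three stages of gradient flow, learns a mixture of two linear classification tasks. Their analysis of the attention follows 36 coupled variables. We give a short, self-contained proof of their complete theorem. Splitting each token into its even and odd parts under the exchange of the two groups puts the margin of the hard samples in closed form. One linearization estimate then shows that the useful attention score reaches constant size while all even scores stay small. The one sign that this estimate misses follows from a linear equation with nonnegative coefficients. Both neuron stages reduce to the same planar system. The argument also improves the asymmetry bound from $\widetilde O(\omega)$ to $\omega^2$, where $\omega$ is the initialization scale, and gives two-sided rates for the loss and the neuron weights.

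## 1 Introduction

Attention lets a transformer (Vaswani et al., 2017) interpret one token in the light of another. Mixture of linear classification is a small task that requires this ability. An input contains a group token and several signed features, and its label is the sign of the feature that belongs to the named group.

Yang et al. (2025) proved that gradient flow discovers this pairing when there are two groups. Their theorem bounds the training time and describes the trained neurons and attention. Most of their proof concerns the attention stage. It uses an induction showing that certain scores dominate the others, a comparison with a three-dimensional linear system, a separate estimate of asymmetry, and an induction over twenty sign conditions. These steps rest on entry-by-entry expansions of the gradient (their Appendices E.5–E.7). Since the distribution has only eight samples, it is natural to ask:

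> *Can the whole theorem be read off from the symmetry of the task, without expanding the dynamics entry by entry?*

**Our contributions.** We show that it can.

1. We replace the gradient expansions by one formula for the margin, Equation (8). The dynamics uses only its smoothness, its gradient at the origin, and the signs of four partial derivatives.

2. We replace the dominance induction, the comparison system and the asymmetry estimate by one application of Duhamel's formula, followed by Grönwall's inequality. The sign induction becomes the statement that one matrix stays entrywise nonnegative.

3. We prove convergence and both neuron alignment bounds from one scalar relation, $\dot\gamma=\Theta(e^{-\gamma})$, for the smallest margin $\gamma$. The proof covers trajectories that reach a ReLU kink, and it establishes existence and uniqueness of the flow.

No lemma of Yang et al. (2025) is assumed. Beyond elementary analysis, we use only the well-posedness of convex subgradient flows, stated in Appendix A.

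### 1.1 Related Work

**Mixture of linear classification.** Chen et al. (2022) used data of this kind to study mixtures of experts. The model, algorithm and theorem considered here are due to Yang et al. (2025), whose proof is the only earlier one we know. We take from them the closed system of key and query inner products (see also Yang et al., 2024), the two symmetries, the two phases of stage 1, and the idea of propagating a sign pattern. Li et al. (2025) obtain faster convergence for a different architecture, with a router and merged key-query matrices.

**Training dynamics from small initialization.** Linearizing a factorized model at the origin is a standard method in matrix factorization (Li et al., 2021; Stöger & Soltanolkotabi, 2021), and the matrix form (3) of the dynamics appears in Li et al. (2021). Chen et al. (2026) linearize attention dynamics at saddle points for Markov data. Our Lemma 5.5 is an estimate of this type, which we prove directly. Musat et al. (2026) use data symmetries to confine transformer training to small subspaces.

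**Classical tools.** Preservation of nonnegativity is the basic property of cooperative systems (Smith, 1995). The rates in stage 3 are those familiar from logistic regression on separable data (Soudry et al., 2018). Our contribution is the reduction that makes these standard tools sufficient for the theorem.

## 2 Settings

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and the operator norm. Constants, including those in $O,\Omega,\Theta$, depend only on the bias $b$ and the duration $T_1$ of stage 1. Quantities written as $\Omega(\cdot)$ or $\Theta(\cdot)$ are positive.

### 2.1 Data Distribution

**Definition 2.1** (Two-mixture of linear classification). *Let the group signals $c_1,c_2$ and the classification signals $v_1,v_2$ be orthonormal. The distribution $\mathcal D$ is uniform over the eight samples*
$$X_{k,s,s'}=(c_k,\ sv_k,\ s'v_{3-k}),\qquad k\in\{1,2\},\quad s,s'\in\{\pm1\},$$
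*with label $y=s$. A sample is consistent if $s=s'$ and conflicting otherwise.*

The model below ignores the order of the tokens. Weight components orthogonal to the four signals neither affect the output nor move, so we work in $\mathbb R^4$.

### 2.2 Transformer Architecture and Loss Function

Each of two heads, indexed by $\pm$, has a neuron $w_\pm\in\mathbb R^4$ and matrices $W_{K\pm},W_{Q\pm}\in\mathbb R^{m\times4}$. With $M_\pm=W_{K\pm}^\top W_{Q\pm}$ and $\sigma(x)=\max\{x,0\}$, set
$$H_\pm(X)=\sum_{\mu\in X}w_\pm^\top X\,\mathrm{softmax}(X^\top M_\pm\mu),\qquad f(X)=\sigma(H_+(X)+b)-\sigma(H_-(X)+b).\tag{1}$$
Let $p^\pm_{\mu\to\nu}(X)$ be the softmax weight that query $\mu$ gives to key $\nu$. The loss is $\mathbb E[\ell(yf(X))]$, where $\ell(x)=\log(1+e^{-x})$. We put $g(x)=-\ell'(x)=1/(1+e^x)$.

## 3 Guiding Observations and Algorithm

### 3.1 Even and Odd Coordinates

Let $R$ be the orthogonal map exchanging $c_1$ with $c_2$ and $v_1$ with $v_2$. Let $J$ fix each $c_k$ and negate each $v_k$. The *even* and *odd* subspaces, on which $R=I$ and $R=-I$, are spanned respectively by
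$$\bar c=\frac{c_1+c_2}2,\quad \bar v=\frac{v_1+v_2}2\qquad\text{and}\qquad\tilde c=\frac{c_1-c_2}2,\quad\tilde v=\frac{v_1-v_2}2.$$
These vectors are orthogonal and have squared norm $1/2$. As sets of tokens,
$$X_{1,y,y}=\{\bar c+\tilde c,\ \ y\bar v\pm\tilde v\},\qquad X_{1,y,-y}=\{\bar c+\tilde c,\ \ \pm\bar v+y\tilde v\}.\tag{2}$$
This suggests how the work will be divided.

- The label of a consistent sample appears only in the even parts. The neurons will be even vectors, so they can read it directly.
- The label of a conflicting sample appears only in the odd parts. It can reach the output only through the attention scores.

### 3.2 Three-Stage Training Algorithm

**Algorithm 1** (Yang et al., 2025). Fix $b>0$. Start from $w_\pm=0$, with independent $\mathcal N(0,\omega^2/m)$ entries in $W_{K\pm},W_{Q\pm}$.

1. On $[0,T_1]$, run gradient flow on $w_\pm$ for the population loss.
2. On $[T_1,T_2]$, run gradient flow on $W_{K\pm},W_{Q\pm}$ for the loss conditioned on the sample being conflicting.
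3. On $[T_2,T_3]$, run gradient flow on $w_\pm$ for the population loss.

A solution is an absolutely continuous curve satisfying these equations at almost every time. A ReLU with input zero may be given any slope in $[0,1]$, so a solution under any fixed convention for $\sigma'(0)\in[0,1]$ is included.

## 4 Main Results

**Condition 1.** *The constants $b>0$ and $T_1>T_0:=b+(e^{2b}-1)/2$ are fixed, and $\omega>0$ is below a sufficiently small constant.*

For example, $b=1/2$ and $T_1=2$ are allowed. As in Yang et al. (2025), the theorem concerns the infinite-width model, recalled in Definition 5.1. Their requirement $m\ge\mathrm{poly}(1/\omega)$ is then automatic.

**Theorem 4.1** (Main theorem). *Assume Condition 1 and let $\epsilon>0$. There are times with $T_2-T_1=\Theta(\log(1/\omega))$ and $T_3-T_2=O(1/\epsilon)$ such that Algorithm 1, run on the infinite-width transformer, has a unique solution, whose population loss at $T_3$ is at most $\epsilon$. At that time the following hold.*

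- *Alignment and symmetry of the neurons. For $k=1,2$,*
$$w_+^\top c_k=w_-^\top c_k=\alpha,\qquad w_+^\top v_k=w_-^\top(-v_k)=\beta,$$
*where $\alpha,\beta=\Theta(\log(2+1/\epsilon))=\widetilde\Theta(1)$ do not depend on $k$.*

- *Concentration on the group signal. On the sample $X_{1,+,-}$,*
$$p^+_{\mu\to c_1}-p^-_{\mu\to c_1}=\Theta(1)\quad\text{for }\mu\in\{v_1,-v_2\},\qquad p^+_{c_1\to c_1}-p^-_{c_1\to c_1}>0.$$

- *Near symmetry within a head. On the same sample,*
$$\big|p^+_{\mu\to v_1}-p^+_{\mu\to-v_2}\big|\le\omega^2\quad\text{for }\mu\in\{c_1,v_1,-v_2\}.$$

This contains every assertion of Theorem 4.1 of Yang et al. (2025). The mechanism is the one they identified. On a conflicting sample the two classification signals nearly cancel, and the correct head wins by attending more to the group signal.

## 5 Proof Outline

This section states the lemmas and deduces the theorem. Appendices A–D prove the lemmas in full.

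For one head, let $U=[W_K\ \ W_Q]$ and $S=U^\top U$. The upper right block of the $8\times8$ matrix $S$ is $M$. Let $G$ be the negative gradient of the stage 2 loss with respect to $M$. The chain rule gives $\dot W_K=W_QG^\top$ and $\dot W_Q=W_KG$, and hence
$$\dot S=AS+SA,\qquad A=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}.\tag{3}$$
The width enters only through the initial value of $S$, which tends to $\omega^2I$ by the law of large numbers.

**Definition 5.1** (Infinite-width transformer; Yang et al., 2025, Definition 5.1 and Appendix C). *The state is $(w_\pm,S_\pm)$, with initial values $w_\pm=0$ and $S_\pm=\omega^2I$. In stage 2, each $S_\pm$ follows (3).*

We first remove the ReLUs that will turn out to be always active. The *relaxed flow* is Algorithm 1 with the margin $yf(X)$ replaced by
$$H_y(X)+b-\sigma(H_{-y}(X)+b)\ \text{ in stages 1 and 3},\qquad H_y(X)-H_{-y}(X)\ \text{ in stage 2}.$$
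Call a state *active* if the ReLUs removed in the current stage have positive inputs on all samples used in that stage. All lemmas below concern the relaxed flow, under Condition 1.

**Lemma 5.2** (Uniqueness and symmetry). *The relaxed flow has a unique solution, up to a possible blow-up in stage 2. Along it, $S_+$ commutes with $\mathrm{diag}(R,R)$, and*
$$w_+=\alpha(c_1+c_2)+\beta(v_1+v_2),\qquad w_-=Jw_+,\qquad M_-=JM_+J$$
*for scalars $\alpha(t),\beta(t)$. If this solution stays active, it is also the unique solution of Algorithm 1.*

From now on $S=S_+$ and $M=M_+$. Each is the direct sum of an even block and an odd block.

### 5.1 Stage 1: The Neurons Become Positively Aligned

Put $u=(\alpha,\beta)$. When the attention is frozen, $H_+(X_{1,s,s'})=\langle a_{ss'},u\rangle$ for fixed vectors $a_{ss'}\in\mathbb R^2$. By symmetry, all consistent samples share a relaxed margin $\gamma_1$, and all conflicting samples share a relaxed margin $\gamma_2$:
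$$\gamma_1=\langle a_{++},u\rangle+b-\sigma(\langle a_{--},u\rangle+b),\qquad\gamma_2=\langle a_{+-},u\rangle+b-\sigma(\langle a_{-+},u\rangle+b).\tag{4}$$

**Lemma 5.3** (Planar system). *At almost every time in stages 1 and 3, there are slopes $\theta_1,\theta_2\in[0,1]$ of the two ReLUs in (4) such that, with $\xi_1=a_{++}-\theta_1a_{--}$ and $\xi_2=a_{+-}-\theta_2a_{-+}$,*
$$8\dot u=g(\gamma_1)\xi_1+g(\gamma_2)\xi_2,\qquad\dot\gamma_i=\langle\xi_i,\dot u\rangle.\tag{5}$$

In stage 1 the attention is uniform. The coordinate $\beta$ grows from the start, and $\alpha$ begins to grow when the wrong head switches off on the consistent samples.

**Lemma 5.4** (Stage 1). *The flow is active on $[0,T_1]$, and $\alpha(T_1),\beta(T_1)$ are positive constants.*

### 5.2 Stage 2: The Odd Block Learns the Conflicting Samples

The odd block of $M$ has four coordinates:
$$x_1=\tilde c^\top M\tilde v,\qquad z_1=-\tilde v^\top M\tilde v,\qquad x_2=-\tilde v^\top M\tilde c,\qquad z_2=\tilde c^\top M\tilde c.$$
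At $M=0$, the top singular direction of $G$ corresponds to $x_1$, and the even block of $G$ vanishes. Linearization therefore gives growth and near symmetry together.

**Lemma 5.5** (Score growth). *There is a constant $\delta>0$ such that, for*
$$T_2=T_1+\frac{9}{2\alpha(T_1)}\log\frac{\delta}{\omega^2},$$
*the flow exists and is active on $[T_1,T_2]$. At $T_2$ we have $x_1\ge\delta/16$ and $\|M_{\rm even}\|\le2\omega^2$.*

The claim about the query $c_1$ depends on the sign of $x_2$. The linearized value of $x_2$ is smaller than our error bound, so we obtain this sign from a positivity argument.

**Lemma 5.6** (Signs). *We have $x_1,x_2>0$ on $(T_1,T_2]$.*

**Lemma 5.7** (End of stage 2). *The attention claims of Theorem 4.1 hold at $T_2$. Moreover, there are $P,P_+,P_-\in[3/4,3/2]$ with $P_+-P_-=\Theta(1)$ such that, for $s=\pm1$,*
$$a_{s,s}=(P,\ s(3-P))+O(\omega^2),\qquad a_{s,-s}=(P_s,\ 0)+O(\omega^2).\tag{6}$$

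### 5.3 Stage 3: Convergence

By (6), the inner product of $\xi_1$ and $\xi_2$ is at least $-O(\omega^2)$. The smaller margin has the larger weight in (5), so it always increases.

**Lemma 5.8** (Margin growth). *Let $\gamma=\min\{\gamma_1,\gamma_2\}$. Then $\gamma(T_2)=\Theta(1)$. Throughout stage 3 the flow is active, $\alpha,\beta=\Theta(\gamma)$, and $\dot\gamma=\Theta(e^{-\gamma})$ almost everywhere.*

*Proof of Theorem 4.1.* By Lemmas 5.4, 5.5 and 5.8, the relaxed flow exists and is active in all three stages. Lemma 5.2 identifies it with the unique solution of Algorithm 1 and gives the neuron symmetries.

Integrating Lemma 5.8 gives $e^{\gamma(T_2+t)}=e^{\gamma(T_2)}+\Theta(t)$. The loss lies between $\ell(\gamma)/2$ and $\ell(\gamma)$, so at time $T_2+t$,
$$\mathbb E[\ell(yf(X))]=\Theta\Big(\frac1{1+t}\Big),\qquad\alpha,\beta=\Theta(\log(2+t)).$$
Take $T_3-T_2$ to be a large constant times $1/\epsilon$. The attention is frozen after $T_2$, so Lemma 5.7 gives the remaining claims. $\square$

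## 6 Discussion

The proof explains the near symmetry of the trained attention. Asymmetry is carried by the even block of $S$, which starts at $\omega^2I$ and has relative growth rate $O(\|M\|)$. Since $M$ grows exponentially up to a constant size, this rate has a bounded integral.

Our scope is that of the original theorem: two groups, three tokens, infinite width and stage-wise training. The decomposition (2) is specific to two groups. It would be interesting to know whether decomposing under all permutations of the groups gives an equally short analysis of larger mixtures.

## A Gradient Flow and Symmetry

We use the following standard result (Brézis, 1973, Theorem 3.1, applied to a subdifferential). *If $\Phi:\mathbb R^n\to\mathbb R$ is convex, then from each initial point there is exactly one locally absolutely continuous curve on $[0,\infty)$ with $\dot w\in-\partial\Phi(w)$ almost everywhere.*

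*Proof of Lemma 5.2.* In stages 1 and 3, each sample contributes a loss of the form
$$\ell(h-\sigma(h'))=\max\{\ell(h),\ \ell(h-h')\},$$
with $h,h'$ affine in $(w_+,w_-)$. This function is convex, and its subgradients correspond exactly to the allowed slopes of $\sigma$. The quoted result gives existence and uniqueness. In stage 2 the equation is smooth, so it has a unique solution until blow-up.

An orthogonal map $Q$ acts on a head by sending $w$ to $Qw$ and conjugating $S$ by $\mathrm{diag}(Q,Q)$. The new head has the same output on $QX$ as the old head had on $X$, and gradients transform accordingly. Consider two operations on the state:

- apply $R$ to both heads;
- apply $J$ to both heads and exchange the heads.

They correspond to $(X,y)\mapsto(RX,y)$ and $(X,y)\mapsto(JX,-y)$. These maps permute the consistent samples and permute the conflicting samples, so both operations carry solutions to solutions. Both fix the initial state, and by uniqueness they fix the whole solution. This gives the stated symmetries.

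Finally, in each stage the active states form an open set on which the two flows obey the same equation. An active relaxed solution therefore solves Algorithm 1. Any other solution agrees with it until it first leaves this open set. By continuity they would agree at the exit time too, so no exit occurs. $\square$

*Proof of Lemma 5.3.* The linear map $u\mapsto(w_+,w_-)$ multiplies inner products by $4$, and each type of sample has probability $1/2$. Applying the adjoint of this map to the flow gives
$$4\dot u=\tfrac12g(\gamma_1)\xi_1+\tfrac12g(\gamma_2)\xi_2,$$
where $\theta_i$ is the average slope over the four samples of type $i$. The formula for $\dot\gamma_i$ is the chain rule. It also holds at kinks, because an absolutely continuous ReLU input has derivative zero almost everywhere on its zero set. $\square$

## B Stage 1: Training the Neurons

*Proof of Lemma 5.4.* Since $M=0$, we have $a_{ss'}=(1,s+s')$. Thus
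$$\xi_1=(1-\theta_1,\ 2+2\theta_1),\qquad\xi_2=(1-\theta_2,\ 0).$$
By (5), $\alpha$ is nondecreasing and $\beta$ is strictly increasing. The removed ReLUs have inputs $\alpha+2\beta+b$ and $\alpha+b$, so the flow is active. Also $\theta_2=1$, so $\xi_2=0$.

The remaining input $\alpha-2\beta+b$ has derivative $-g(\gamma_1)(3+5\theta_1)/8<0$. While it is positive, $\alpha=0$ and $\dot\beta=g(4\beta)/2$, which integrates to $t=2\beta+(e^{4\beta}-1)/2$. It therefore reaches zero when $\beta=b/2$, at time $T_0$. After that, $\theta_1=0$ and $\dot\alpha=g(\gamma_1)/8>0$. Hence $\alpha(T_1),\beta(T_1)>0$, and neither depends on $\omega$. $\square$

## C Stage 2: Training the Attention

In this appendix $\alpha,\beta$ are the constants from Lemma 5.4, and time is measured from $T_1$.

### C.1 The Margin in Closed Form

Let $M$ be any matrix commuting with $R$, and consider the sample $X_{1,y,-y}$ in (2). Index its queries by their even parts $q\in\{\bar v,-\bar v,\bar c\}$. For $q=\pm\bar v$ the odd part is $\tilde q=y\tilde v$, and we set $j=1$. For $q=\bar c$ it is $\tilde q=\tilde c$, and we set $j=2$.

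The scores of the key $c_1$ and of the two keys $\pm\bar v+y\tilde v$ are
$$\bar c^\top Mq+\tilde c^\top M\tilde q\qquad\text{and}\qquad\pm\bar v^\top Mq+y\tilde v^\top M\tilde q.$$
For both types of query, $(\tilde c-y\tilde v)^\top M\tilde q=z_j+yx_j$. Define
$$\phi(x)=\frac{e^x}{e^x+2},\qquad e_q=\bar c^\top Mq-\log\cosh(\bar v^\top Mq),\qquad\tau_q=\tanh(\bar v^\top Mq).$$
Both $e_q$ and $\tau_q$ depend only on the even block. The softmax weights of the three keys are
$$p_q(y)=\phi(e_q+z_j+yx_j)\qquad\text{and}\qquad\tfrac12(1\pm\tau_q)(1-p_q(y)).\tag{7}$$
Their inner products with $w_+$ are $\alpha$ and $\pm\beta$. The query therefore contributes $\alpha p_q(y)+\beta\tau_q(1-p_q(y))$ to $H_+$. By symmetry, every conflicting sample has relaxed margin
$$F(M):=H_+(X_{1,+,-})-H_+(X_{1,-,+})=\sum_q(\alpha-\beta\tau_q)\big[\phi(e_q+z_j+x_j)-\phi(e_q+z_j-x_j)\big].\tag{8}$$

By definition, $G=\frac14g(F)\sum_{k,y}y\nabla_MH_+(X_{k,y,-y})$. The terms with $k=2$ are the conjugates by $R$ of those with $k=1$. The map $B\mapsto(B+RBR)/2$ is the orthogonal projection onto matrices commuting with $R$, so
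$$G(M)=\tfrac12\,g(F)\,\nabla F,\tag{9}$$
where the gradient is taken within that space.

**At the origin.** The function $F$ vanishes whenever $x_1=x_2=0$, so only its derivatives in $x_1$ and $x_2$ can be nonzero at $M=0$. Since $\phi'(0)=2/9$, these are $8\alpha/9$ and $4\alpha/9$. Thus
$$G(0)=\lambda\,(2\tilde c\tilde v^\top-\tilde v\tilde c^\top),\qquad\lambda=\alpha/9.\tag{10}$$
Its even block is zero, and its nonzero singular values are $\lambda$ and $\lambda/2$.

**Near the origin.** Let $r=\min\{1/10,\ \alpha/(2\beta)\}$ and suppose $\|M\|\le r$. On any sample, all softmax weights lie in $[e^{-1/5}/3,\ e^{1/5}/3]\subset(1/4,1/2)$. Also $\beta|\tau_q|\le\beta r/2\le\alpha/4$. Each query of a conflicting sample thus contributes a positive amount to $H_+$, and by symmetry to $H_-$. Hence the state is active.

Wherever $\phi\in(1/4,1/2)$, we have $\phi'=\phi(1-\phi)\ge3/16$ and $\phi''=\phi'(1-2\phi)>0$. Differentiating (8) now gives
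$$\partial_{x_j}F>0,\qquad\text{and}\qquad\partial_{z_j}F\ge0\ \text{ if }x_j\ge0.\tag{11}$$

### C.2 Growth of the Scores

*Proof of Lemma 5.5.* Let $A_0$ be the value of $A$ at $M=0$, so $\|A_0\|=\lambda$. Since $G$ is smooth, there is a constant $\kappa>0$ such that $E=A-A_0$ satisfies $\|E\|\le\kappa\|S\|$ whenever $\|S\|\le r$. Set
$$\delta=\min\Big\{\frac r2,\ \frac\lambda{16\kappa}\Big\},\qquad\rho(t)=\omega^2e^{2\lambda t},$$
and assume $\omega^2\le\delta/2$. Stage 2 ends exactly when $\rho=\delta$. Throughout the stage,
$$\kappa\int_0^t\rho\le\frac{\kappa\delta}{2\lambda}\le\frac1{32}.$$

Duhamel's formula for (3) reads
$$S(t)=\omega^2e^{2tA_0}+\int_0^te^{(t-s)A_0}\,(ES+SE)(s)\,e^{(t-s)A_0}\,ds.$$
As long as $\|S\|\le2\rho$, which holds initially and implies $\|S\|\le r$, it gives
$$\big\|S(t)-\omega^2e^{2tA_0}\big\|\le\int_0^te^{2\lambda(t-s)}\,8\kappa\rho(s)^2\,ds=8\kappa\rho(t)\int_0^t\rho\le\frac{\rho(t)}4.\tag{12}$$
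Then $\|S\|\le5\rho/4$, so $\|S\|$ never reaches $2\rho$. The solution therefore exists throughout the stage, satisfies $\|M\|\le r$, and is active.

By (10), $A_0/\lambda$ exchanges the unit vectors $(\sqrt2\tilde c,0)$ and $(0,\sqrt2\tilde v)$. The entry of $e^{2tA_0}$ between them is $\sinh(2\lambda t)$, and the corresponding entry of $S$ is $2x_1$. At the end of the stage, (12) gives
$$2x_1\ge\frac12\Big(\delta-\frac{\omega^4}\delta\Big)-\frac\delta4\ge\frac\delta8.$$

The even block of $S$ satisfies (3) with the even block of $A$. Since $A_0$ has zero even block, $\|A_{\rm even}\|\le\|E\|\le2\kappa\rho$. Grönwall's inequality gives
$$\|M_{\rm even}\|\le\|S_{\rm even}\|\le\omega^2\exp\Big(4\kappa\int_0^t\rho\Big)\le2\omega^2.\qquad\square$$

### C.3 The Group Signal as a Query

*Proof of Lemma 5.6.* Write the odd block of (3) in the orthonormal basis $\sqrt2(\tilde c,-\tilde v)$ for keys and $\sqrt2(\tilde v,\tilde c)$ for queries. By (9),
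$$M_{\rm odd}=2\begin{pmatrix}x_1&z_2\\z_1&x_2\end{pmatrix},\qquad G_{\rm odd}=\frac{g(F)}4\begin{pmatrix}\partial_{x_1}F&\partial_{z_2}F\\\partial_{z_1}F&\partial_{x_2}F\end{pmatrix}.$$
Initially $M=0$ and $\dot M=2\omega^2G(0)$, so $x_1,x_2$ are positive for small positive times. Suppose one of them first returns to zero at a time $t_*$ within the stage.

Since $\|M\|\le r$, (11) shows that $A_{\rm odd}$ is entrywise nonnegative on $[0,t_*]$. Regard
$$\dot S_{\rm odd}=A_{\rm odd}S_{\rm odd}+S_{\rm odd}A_{\rm odd},\qquad S_{\rm odd}(0)=\omega^2I$$
as a linear equation with given coefficients. All its Picard iterates are entrywise nonnegative. Hence so is $S_{\rm odd}$, and then so is $\dot S_{\rm odd}$. Thus $x_1,x_2$ are nondecreasing on $[0,t_*]$, a contradiction. $\square$

### C.4 Properties at the End of Stage 2

*Proof of Lemma 5.7.* Lemma 5.5 gives $|\tau_q|\le\omega^2$ and $|e_q|\le2\omega^2$. By (7), the weights of the two classification keys differ by at most $|\tau_q|$. This is the near symmetry claim.

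By Lemma 5.2, $p^-_{\mu\to c_1}(X_{1,+,-})=p^+_{J\mu\to c_1}(X_{1,-,+})$. For a query $\mu$ of $X_{1,+,-}$ with even part $q$, it follows that
$$p^+_{\mu\to c_1}-p^-_{\mu\to c_1}=\phi(e_q+z_j+x_j)-\phi(e_{Jq}+z_j-x_j).$$
For $q=\pm\bar v$, this lies between $\frac3{16}(2x_1-4\omega^2)=\Omega(1)$ and $1$. For $q=\bar c$ we have $Jq=q$, and the difference is positive because $x_2>0$. This proves the concentration claims.

Put $P_s=\sum_qp_q(s)$. Then
$$a_{s,-s}=\Big(P_s,\ \sum_q\tau_q(1-p_q(s))\Big)=(P_s,0)+O(\omega^2),$$
and $P_+-P_-\ge\frac3{16}(4x_1+2x_2)=\Omega(1)$.

On $X_{1,s,s}$, both classification tokens have inner product $s\beta$ with $w_+$. Thus $a_{s,s}=(P'_s,\ s(3-P'_s))$, where $P'_s$ is the total weight on $c_1$. By (2), the scores for $s=+1$ and $s=-1$ differ only through the even block. Hence $P'_+-P'_-=O(\omega^2)$, and we take $P=P'_+$. Each of $P,P_+,P_-$ is a sum of three weights in $(1/4,1/2)$. $\square$

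## D Stage 3: Convergence

*Proof of Lemma 5.8.* By (6), uniformly over $\theta_1,\theta_2\in[0,1]$,
$$\xi_1=\big((1-\theta_1)P,\ (1+\theta_1)(3-P)\big)+O(\omega^2),\qquad\xi_2=\big(P_+-\theta_2P_-,\ 0\big)+O(\omega^2).$$
Each leading term has bounded nonnegative coordinates, one of which is $\Omega(1)$. Both coordinates of $u(T_2)=u(T_1)$ are positive constants. For small $\omega$ we therefore have
$$\|\xi_i\|=\Theta(1),\qquad\langle\xi_1,\xi_2\rangle\ge-O(\omega^2),\qquad\langle\xi_i,u(T_2)\rangle=\Theta(1).$$
By (4), $\gamma_i$ is the smaller of $\langle\xi_i,u\rangle+b$ at $\theta_i=0$ and $\langle\xi_i,u\rangle$ at $\theta_i=1$. Hence $\gamma(T_2)=\Theta(1)$.

At almost every time, $\dot\gamma=\dot\gamma_i$ for an index $i$ attaining the minimum. By (5),
$$8\dot\gamma=g(\gamma)\|\xi_i\|^2+g(\gamma_{3-i})\langle\xi_1,\xi_2\rangle=\Theta(g(\gamma)),$$
because $0<g(\gamma_{3-i})\le g(\gamma)$. So $\gamma$ increases and stays positive, and $\dot\gamma=\Theta(e^{-\gamma})$. Every removed ReLU has input at least $\gamma$, so the flow is active.

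Equation (5) also gives $\|\dot u\|=O(g(\gamma))=O(\dot\gamma)$. Since $\gamma\ge\gamma(T_2)=\Omega(1)$, integration yields $\|u\|=O(\gamma)$. Finally, using $\sigma(x)\ge x$ in (4), together with (6),
$$\gamma\le\gamma_1\le2(3-P)\,\beta+O(\omega^2\gamma),\qquad\gamma\le\gamma_2\le(P_+-P_-)\,\alpha+O(\omega^2\gamma).$$
For small $\omega$, these inequalities give $\alpha,\beta=\Omega(\gamma)$. $\square$
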